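\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fom}{{\normalfont\texttt{fom}}}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{General Convergence Rates Follow From\\ Growth at the Iterates Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grimmer showed that a rate proved for a first-order method under H\"older growth
yields rates for the same method without growth and under growth of higher order.
We simplify his argument. A single reduction shows that growth is only needed at the
iterates, and both of his theorems follow by substitution. For methods that work with
individual subgradients, including the proximal point, subgradient, and bundle
methods, the reduction needs one fact: an affine function below the objective stays
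below it when the objective is raised. Two more lines cover methods that read whole
subdifferentials of a convex function. We also complete the proof for nonconvex
objectives. No continuity of the objective and no subdifferential calculus is used.
\end{abstract}

\section{Introduction}
Let $F\colon\RR^n\to\RR$ have a minimizer $x^*$. We seek an \emph{$\epsilon$-minimizer},
a point $x$ with $F(x)-F(x^*)\le\epsilon$. First-order methods are often analyzed under
the H\"older growth bound
\begin{equation}\label{eq:growth}
F(x)\ge F(x^*)+\alpha\|x-x^*\|^p\qquad\text{for all }x\in\RR^n,
\end{equation}
where $\alpha>0$ and $p\ge1$. The cases $p=1$ and $p=2$ are sharpness and quadratic
growth. Grimmer~\cite{G19} proved that such an analysis also covers functions with no
growth. If the iterates stay within distance $D$ of $x^*$, one may put
$\alpha=\epsilon/D^p$ in the rate. A second theorem of his passes from the exponent $p$
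to any $q>p$.

His proofs take the maximum $G$ of $F$ and the right side of~\eqref{eq:growth}. They
show that $G=F$ on a neighborhood of each iterate, infer that the subdifferentials
agree there, and conclude that the method behaves identically on both functions. The
first step tacitly uses the continuity of convex functions, and the second uses the
local nature of their subdifferentials. His sequel~\cite{G21} builds an auxiliary
function that also retains H\"older smoothness, using Fenchel conjugates and four
lemmas. The proof in~\cite{G19} is the simplest earlier one we know.

That proof is already short, and our gain is correspondingly modest. We keep its
auxiliary function and remove work from the rest, as follows.
\begin{center}
\small\renewcommand{\arraystretch}{1.35}
\begin{tabular}{r|c|c}
Task & In~\cite{G19} & Here\\ \hline
Preserving subgradients & continuity and locality & $G\ge F$\\
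Preserving subdifferentials & continuity and locality & convexity on one segment\\
Higher-order growth & a second proof, in two cases & a substitution\\
Nonconvex $F$ & asserted & proved
\end{tabular}
\end{center}
The second row turns out to be unnecessary for every method treated in~\cite{G19}.

Several ingredients have precedents. Changing the objective without changing the
oracle's answers is the resisting oracle idea of Nemirovski and Yudin~\cite{NY}.
Matching only the subgradients that were used is standard in convex
interpolation~\cite{THG}, and is done in~\cite[Lemma~3.1]{G21} for the convex envelope
constructed there. Growth restricted to the trajectory appears in analyses of
particular methods~\cite{CMY,JTZ}, and~\cite{JTZ} contains the exponent calculation
behind Theorem~\ref{thm:higher} for $p=2$.

\subsection{Lifting Specialized Rates With One Reduction}
As in~\cite{G19}, $\partial F(x)$ is the set of slopes of the affine functions
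$\ell\le F$ with $\ell(x)=F(x)$. Fix a method \fom{} and its inputs. A \emph{run} on
$F$ is a sequence $x_0,\dots,x_T$ that \fom{} can produce when applied to $F$. The
assumptions of~\cite{G19}, in the form in which they are used there, are these.
\begin{itemize}
\item[(A1)] The method sees only values and subdifferentials at its iterates: a run
$x_0,\dots,x_T$ on $F$ is also a run on any $G$ having $G(x_k)=F(x_k)$ and
$\partial G(x_k)=\partial F(x_k)$ for all $k\le T$.
\item[(A2)] For some $D>0$, the iterates on the given $F$ satisfy $\|x_k-x^*\|\le D$.
\item[(A3)] For a fixed $p\ge1$ and all $\epsilon,\alpha>0$, there is
$K=K(x_0,\epsilon,\alpha)$ such that every run $x_0,\dots,x_K$ on a function
satisfying~\eqref{eq:growth} contains an $\epsilon$-minimizer.
\end{itemize}

\paragraph{On the Meaning of (A1)--(A3).}
Rounding down, we take $K$ to be an integer. It may also depend on $x^*$, $F(x^*)$,
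$F(x_0)$, and a bound on the subgradients used in the run, and the method may be told
$F(x^*)$. Our proof changes none of these data. If (A3) is known only for convex
functions, the theorems below hold for convex $F$.

Most methods only ask for \emph{some} subgradient at each iterate. They satisfy the
following stronger form of (A1), which corresponds to the oracle model of~\cite{G21}.
\begin{itemize}
\item[(A1$^+$)] Condition (A1) holds with $\partial G(x_k)\supseteq\partial F(x_k)$ in
place of $\partial G(x_k)=\partial F(x_k)$.
\end{itemize}
Our theorems do not assume (A1$^+$). It only marks where the proof can stop early.

\begin{theorem}[Growth at the Iterates Suffices]\label{thm:main}
Let \fom{} satisfy (A1) and (A3), and let $F$ be any function with a minimizer $x^*$.
For all $\epsilon,\alpha>0$, some iterate with $k\le K(x_0,\epsilon,\alpha)$ has
\begin{equation}\label{eq:main}
F(x_k)-F(x^*)\le\max\{\epsilon,\ \alpha\|x_k-x^*\|^p\}.
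\end{equation}
\end{theorem}
\begin{proof}
Suppose~\eqref{eq:main} fails for all $k\le K$. Put $h(x)=F(x^*)+\alpha\|x-x^*\|^p$ and
$G=\max\{F,h\}$, which is convex if $F$ is. Then $G=F$ at $x^*,x_0,\dots,x_K$, so $G$
satisfies~\eqref{eq:growth} and has no $\epsilon$-minimizer among $x_0,\dots,x_K$. We
contradict (A3) by showing that these points form a run on $G$. Fix $k\le K$ and an
affine $\ell$ with $\ell(x_k)=F(x_k)$.

\smallskip
(i) If $\ell\le F$, then $\ell\le G$. So $\partial F(x_k)\subseteq\partial G(x_k)$, and
under (A1$^+$) we are done.

\smallskip
(ii) If $\ell(y)>F(y)$ for some $y$ and $F$ is convex, then $\ell>F$ on the segment
$(x_k,y]$. Also $\ell>h$ near $x_k$, since $\ell(x_k)>h(x_k)$. So $\ell\not\le G$. Hence
$\partial F(x_k)=\partial G(x_k)$, and (A1) finishes the proof for convex $F$.

\smallskip
For nonconvex $F$, make one change before forming $G$. Let $C$ be the supremum of the
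affine functions below $F$, so that $C$ is convex and $F(x^*)\le C\le F$. Lower $F$ to
$C$ at all points other than $x_0,\dots,x_K$. This preserves its affine minorants and
its values at $x^*,x_0,\dots,x_K$, hence also its minimum and each $\partial F(x_k)$.
In (ii), convexity of $C$ now gives $\ell>C$ on $(x_k,y]$. Thus $\ell>F$ at all but
finitely many points of that segment, and again $\ell\not\le G$.
\end{proof}

Theorems~1.1 and~1.2 of~\cite{G19} are two choices of the coefficient
in~\eqref{eq:main}.

\begin{theorem}[General Setting~\cite{G19}]\label{thm:general}
Let \fom{} satisfy (A1)--(A3), and let $F$ be any function with a minimizer. For every
$\epsilon>0$, some iterate with $k\le K(x_0,\epsilon,\epsilon/D^p)$ is an
$\epsilon$-minimizer of $F$.
\end{theorem}
\begin{proof}
For $\alpha=\epsilon/D^p$, the right side of~\eqref{eq:main} equals $\epsilon$ by (A2).
\end{proof}

\begin{theorem}[Higher-Order Growth~\cite{G19}]\label{thm:higher}
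Let \fom{} satisfy (A1) and (A3), and let $F$ satisfy~\eqref{eq:growth} with exponent
$q>p$ and coefficient $\alpha>0$. For every $\epsilon>0$, some iterate with
$k\le K(x_0,\epsilon,\alpha^{p/q}\epsilon^{1-p/q})$ is an $\epsilon$-minimizer of $F$.
\end{theorem}
\begin{proof}
Use~\eqref{eq:main} with coefficient $\alpha^{p/q}\epsilon^{1-p/q}$. The gap
$\Delta=F(x_k)-F(x^*)$ is at least $\alpha\|x_k-x^*\|^q$, so
$\Delta\le\max\{\epsilon,\ \Delta^{p/q}\epsilon^{1-p/q}\}$. This forces
$\Delta\le\epsilon$.
\end{proof}

\paragraph{Why Nonconvex Functions Need an Extra Step.}
It is remarked in~\cite{G19} that the proofs there do not use convexity. This is right
for lower semicontinuous $F$ if $\partial$ is replaced by a locally defined
subdifferential. With $\partial$ as defined there, agreement on a neighborhood is not
enough. On $\RR$, take $F(x)=\min\{|x|,2\}$, $p=2$, $x_0=D=1$, and $\epsilon=1/2$. The
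auxiliary function is $G(x)=\max\{|x|,x^2/2\}$. It equals $F$ near $1$, yet
$\partial G(1)=\{1\}$ and $\partial F(1)=\emptyset$. The last paragraph of the proof of
Theorem~\ref{thm:main} closes this gap.

\paragraph{Extensions.}
All three theorems and their proofs remain valid with $\mathrm{dist}(x,X^*)$ in place of
$\|x-x^*\|$, where $X^*=\arg\min F$. Indeed, $h$ is still continuous, it is convex when
$F$ is, and $\arg\min G=X^*$.

Step (i) does not need $\ell$ to touch $F$. It therefore also covers methods that accept
any $\delta$-subgradient, meaning the slope of an affine $\ell\le F$ with
$\ell(x_k)=F(x_k)-\delta$. Equality of the two sets of such slopes can fail even for
convex $F$. For example, $2y-2\le y^2/2$ shows that $2$ is a $1$-subgradient of
$\max\{|x|,x^2/2\}$ at $x=1$, although it is not one for $|x|$.

Taking a maximum does not preserve smoothness, so we make no claim about the H\"older
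smooth theorems of~\cite{G21}.

\medskip
The remaining sections check (A1$^+$) for the three methods of~\cite{G19}. For each of
them, the proof of Theorem~\ref{thm:main} thus ends at step (i).

\section{Application to the Proximal Point and Bundle Methods}
Let $F$ be convex.

\paragraph{Verifying (A1$^+$) for the Proximal Point Method.}
With stepsizes $\rho_k>0$, a sequence is a run exactly when
$(x_k-x_{k+1})/\rho_k\in\partial F(x_{k+1})$ at each step. These inclusions survive when
the subdifferentials are enlarged.

\paragraph{Verifying (A1$^+$) for the Bundle Method.}
Regard the trial points $z_j$, which include all proximal centers, as the iterates. With
either multiple cuts or cut aggregation, the model, the next trial point, and the
descent and stopping tests are computed from triples $(z_j,F(z_j),g_j)$. The only
requirement on $g_j$ is $g_j\in\partial F(z_j)$, which again survives enlargement.

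\section{Application to the Subgradient Method}
We carry out one lifting in full, for Polyak's stepsize~\cite{Polyak} with inexact
subgradients. The estimates are classical and serve as an illustration. Write
$\Delta_k=F(x_k)-F(x^*)$ and $r_k=\|x_k-x^*\|$, assume $r_0>0$, and fix
$\theta\in[0,1)$. Given any $\theta\Delta_k$-subgradient $g_k$ at $x_k$ with
$\|g_k\|\le L$, set
\[
x_{k+1}=x_k-\frac{(1-\theta)\Delta_k}{\|g_k\|^2}\,g_k ,
\]
or $x_{k+1}=x_k$ if $\Delta_k=0$. The method in~\cite{G19} is the case $\theta=0$. Put
$M=L/(1-\theta)$.

\paragraph{Verifying (A1$^+$).}
A step uses only $\Delta_k$ and $g_k$. The gap is the same for $F$ and $G$, and $g_k$
remains admissible for $G$ by step (i), in its extended form when $\theta>0$.

\paragraph{Verifying (A2).}
Evaluating the affine minorant at $x^*$ gives
$\langle g_k,x_k-x^*\rangle\ge(1-\theta)\Delta_k$. In particular, $g_k\ne0$ when
$\Delta_k>0$. Applying Cauchy--Schwarz and expanding $r_{k+1}^2$, we obtain
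\begin{equation}\label{eq:polyak}
\Delta_k\le Mr_k\qquad\text{and}\qquad r_{k+1}^2\le r_k^2-\Delta_k^2/M^2 .
\end{equation}
So we may take $D=r_0$.

\paragraph{Verifying (A3) with $p=1$.}
Sharpness gives $\Delta_k\ge\alpha r_k$, and then~\eqref{eq:polyak} yields
$\Delta_k\le Mr_0e^{-k\alpha^2/(2M^2)}$. So we may take
$K=\lceil 2M^2\Lambda/\alpha^2\rceil$, where $\Lambda=\max\{0,\log(Mr_0/\epsilon)\}$.

Theorems~\ref{thm:general} and~\ref{thm:higher} now give the following.
\begin{corollary}
For any $F$ with a minimizer, this method reaches an $\epsilon$-minimizer within
$\lceil 2M^2r_0^2\Lambda/\epsilon^2\rceil$ steps. If $F$ has quadratic growth with
coefficient $\alpha$, then $\lceil 2M^2\Lambda/(\alpha\epsilon)\rceil$ steps suffice.
\end{corollary}

\end{document}
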